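# Mobility Edge and Nonergodic Extended States of Cauchy Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mobility edge of Lévy matrices escapes to infinity as the tail index $\mu$ increases to $1$. We ask what becomes of it at finite size $N$. For symmetric matrices with independent Cauchy entries of scale $\pi/2N$, we prove that a sharp edge survives at $E^\star=\frac{3\sqrt3}{2\pi}\ln N$. In any window of energies proportional to $\ln N$ above it, almost all eigenvectors live on two sites, and the energy-averaged level statistics is Poisson. In any such window below it, almost all eigenvectors are extended but nonergodic, with fractal dimension $1-E/E^\star$. For Student entries with $(1-\mu)\ln N$ tending to any real limit, we determine both the edge and the dimension. In this scaling limit the crossover size is explicit and has an essential singularity of exponent $1/2$.

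---

Heavy tails produce one of the few mean-field ensembles in which localized and extended states coexist. Lévy matrices (LMs), whose entries have a density decaying as $|h|^{-1-\mu}$ with $\mu<2$, were introduced by Cizeau and Bouchaud [1], who also proposed an intermediate mixed phase. Tarquini, Biroli and Tarzia [2] derived a closed equation for the mobility edge. They found a solution only for $\mu<1$, diverging like $(1-\mu)^{-1}$, and argued that no mixed phase remains at fixed energy as $N\to\infty$. They also observed that delocalization sets in only beyond a very large crossover size, for which they conjectured an essential singularity at the edge.

Much of this picture is now rigorous. Bordenave and Guionnet obtained the first localization and delocalization bounds in the bulk [3]. Aggarwal, Lopatto and Yau proved complete delocalization and GOE statistics at fixed nonzero energies for $1<\mu<2$ [4]. Aggarwal, Bordenave and Lopatto established the edge for fixed $\mu$ slightly below $1$, and showed that it is of order $(1-\mu)^{-1}$ [5]. The very largest eigenvalues are Poissonian and localized for every $\mu<2$ [6].

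The marginal index has been discussed mainly by heuristic methods. Using a strong-disorder expansion, Monthus argued that the finite-energy states are critical at $\mu=1$, and proposed a threshold growing as a power of $N$ for $\mu>1$ [7]. Nonergodic extended states occur in the Rosenzweig–Porter model [8], where they are proved to exist [9], and are predicted in its Lévy variant [10]. Those models contain a strong diagonal disorder, which LMs do not have.

Here we ask how the edge passes through $\mu=1$. At that index it is absent from the limiting spectrum, although the top of the spectrum is localized. Does a Cauchy matrix still have a sharp edge, and what lies below it?

We consider $N\times N$ real symmetric matrices $H$ whose entries $h_{ij}$, $i\le j$, are independent with the Student density
$$P(h)=\frac{\mu}{2N}\,(h^2+a_N^2)^{-(1+\mu)/2},$$
where $a_N$ normalizes $P$. The tail is that of Ref. [2]. For $\mu=1$ this is the Cauchy law with $a_N=\pi/2N$. We put $L=\ln N$ and let $\mu$ depend on $N$, with
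$$(1-\mu)L\to\tau\in\mathbb R .$$
The eigenvalues and unit eigenvectors are $\lambda_k$ and $u_k$. By symmetry we only consider positive energies. Define
$$F(x)=\int_0^\infty\frac{dq}{1+(1-x)q+q^2}\quad(x<3),\qquad \gamma(b)=b\,F(\tau b),\tag{1}$$
with $F=\infty$ for $x\ge3$. The substitution $q=bp$ shows that $\gamma$ increases continuously from $0$ to $\infty$, strictly while it is finite. Hence $\gamma(b^\star)=1$ has a unique solution.

Fix $0<b_1<b_2$ and let $I=[b_1L,b_2L]$. This window contains of order $N/L$ eigenvalues. "Almost all" will mean all except a fraction that tends to zero in probability.

**Theorem.** *Fix $\delta>0$.*

*(i) If $b_2<b^\star$, then almost all $\lambda_k\in I$ have the following two properties, with $D=1-\gamma(\lambda_k/L)$. First, $\max_i u_k(i)^2\le N^{-D+\delta}$. Second, some set of at most $N^{D+\delta}$ sites carries at least $1-\delta$ of the weight $\sum_iu_k(i)^2$.*

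*(ii) If $b_1>b^\star$, then for almost all $\lambda_k\in I$ the vector $u_k$ is within distance $\delta$ of a vector $\pm(e_i\pm e_j)/\sqrt2$, $i\ne j$. Moreover, let $v(y)=-N/2y$ and let $v_0$ be uniform on $v(I)$, independent of $H$. Then the points $v(\lambda_k)-v_0$ converge in law to a Poisson process of unit intensity.*

Part (i) gives $\sum_i|u_k(i)|^{2q}=N^{-(q-1)D+o(1)}$ for every $q>1$, so all these moments share one fractal dimension. Since $F(0)=2\pi/3\sqrt3$, Cauchy matrices have
$$E^\star=\frac{3\sqrt3}{2\pi}\ln N,\qquad D(E)=1-\frac{E}{E^\star}.\tag{2}$$

The theorem can also be read as a formula for the crossover size. Set
$$\ln N_c(E)=E\,F\big((1-\mu)E\big).\tag{3}$$
To logarithmic accuracy, states at energy $E$ are localized for $N<N_c$ and occupy $N/N_c$ sites for $N>N_c$. For $-1<x<3$ one has $F(x)=\varphi/\sin\varphi$ with $2\cos\varphi=1-x$. Thus $F(x)\sim\pi/\sqrt{3-x}$ as $x\uparrow3$. Within our scaling limit, $N_c$ therefore diverges at $E=3/(1-\mu)$ in the manner conjectured in Ref. [2], with exponent $1/2$.

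We now describe the mechanism. The scale $\Gamma$ of the imaginary part of the self-energy is set by the moment of order $\mu/2$ of $\operatorname{Im}G_{jj}$, where $G$ is the resolvent. This moment comes from sites that receive their imaginary part from a single neighbor. Such a site can be off resonance, brought to resonance by a second neighbor, or brought to resonance by the same neighbor. The three cases have weights $L/E$, $(L/E)^2$ and $L/E$, so they compete when $E$ is of order $L$. Together they give a linear recursion on the logarithmic scales between $\Gamma$ and $1$. It is marginal when this range has length $\ln N_c$.

The stability analysis goes back to Ref. [11], the resolution by the phase of $G_{jj}$ to Ref. [3], and the role of the cutoff to Ref. [12]. To work at finite $N$, almost down to the level spacing, we add or remove $O(\ln N)$ rows one at a time, on events that so few rows cannot destroy. This avoids any need to prove concentration of $\Gamma$.

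In conclusion, at the marginal index the mobility edge moves to an explicit multiple of $\ln N$, and a fractal phase opens below it. We have not determined the level statistics of that phase, which we expect to be GOE, or the behavior within $o(\ln N)$ of the edge. Our proof uses the fact that Student variables are Gaussian scale mixtures, and we do not treat other laws with the same tail. Complete proofs follow.

---

# Supplemental Material

## I. Preliminary estimates

### A. Notation and resolvent identities

Put $\alpha=\mu/2$. We take $b_1L/2\le E\le2b_2L$ and $z=E+i\eta$, with
$$E^{9/4}/N\le\eta\le1/E.\tag{S1}$$
Constants $c,C$ may depend on all fixed parameters. We use freely that $y^{1-\mu}\asymp1$ for $N^{-3}\le y\le N^3$, and that $y^{1-\mu}\to1$ when $y$ lies between fixed powers of $E$.

A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. A random variable is *tame* if each of its moments is bounded uniformly in $N$. We also use matrices of size $N+O(L)$, keeping the same entry law and the normalization $1/N$.

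Each entry can be written as $\sigma g$, with $g$ standard Gaussian and $\sigma^2$ independent of $g$, of density
$$\frac{\alpha}{N\,\mathbb E|g|^\mu}\,r^{-1-\alpha}e^{-a_N^2/2r},\qquad a_N\asymp1/N.\tag{S2}$$

Let $G=(H-z)^{-1}$ and $|G|=|H-z|^{-1}$. Let $G^{(i)}$ be the resolvent of the minor $H^{(i)}$, padded with zeros when needed. We have the standard identities
$$\eta\|Ge_k\|^2=\operatorname{Im}G_{kk},\qquad G^{(i)}e_k=Ge_k-\frac{G_{ik}}{G_{ii}}Ge_i.\tag{S3}$$
They imply
$$\sum_k|G_{kk}-G^{(i)}_{kk}|\le1/\eta.\tag{S4}$$
Write $W=G^{(1)}=A+iB$, so that $\pm A\le|W|$ and $0\le B\le|W|$. With $h=(\sigma_kg_k)_k$ the off-diagonal part of the first row,
$$G_{11}=-1/Z,\quad Z=Y+iX,\quad Y=E-h_{11}+\langle h,Ah\rangle,\quad X=\eta+\langle h,Bh\rangle.\tag{S5}$$

For a real matrix $V\ge0$ set $[V]=(N^{-1}\sum_kV_{kk}^\alpha)^{1/\alpha}$. Then $[V]\le2N^{-1}\operatorname{tr}V$. Define
$$\Gamma(G)=[\operatorname{Im}G],\qquad R(G)=\frac EN\operatorname{tr}|G|+\frac{E^{1/8}}N\sum_k\min(1,|1+EG_{kk}|).$$
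By interlacing, removing a site changes $\operatorname{tr}|G|$ by at most $2/\eta$. Together with (S4), this gives
$$|R(G)-R(G^{(i)})|\le4E^{-9/8}.\tag{S6}$$
So adding or removing $O(L)$ sites changes $R$ by $o(1)$.

If $R(W)\le K$ with $K$ fixed, then
$$[B]\le[\,|W|\,]\le2K/E,\qquad \frac1N\sum_k(A_{kk})_-^\alpha=(1+o(1))E^{-\alpha}.\tag{S7}$$
Indeed, for a uniform index $k$, the variable $EW_{kk}$ tends to $-1$ in probability and has bounded absolute mean.

### B. Quadratic forms in one row

Until the end of Sec. II the minor is fixed, $R(W)\le K$, and expectations are over the first row. We set $\epsilon=E^{-1/10}$.

**Lemma 1.** *For deterministic $V\ge0$ and $y>0$, let $\mathcal N(V,y)=\sum_k\min(1,\sigma_k^2V_{kk}/y)$. Then*
$$\mathbb P(\langle h,Vh\rangle>y)+\mathbb P(\max_k\sigma_k^2V_{kk}\ge y)\le2\,\mathbb E\mathcal N(V,y)\le C([V]/y)^\alpha.$$
*If $y\ge[V]$, then $\mathcal N(V,y)$ and $y^{-1}\langle h,Vh\rangle\mathbf 1\{\max_k\sigma_k^2V_{kk}\le y\}$ are tame, and $\mathbb P(\mathcal N(V,y)>E-1)$ is negligible. All this remains true if some coordinates of $h$ are set to zero.*

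*Proof.* Given $\sigma$, the form has mean $\sum_k\sigma_k^2V_{kk}$, and its $p$th moment is at most $C_p$ times the $p$th power of that mean. Markov's inequality and (S2) give the display. A sum $\mathcal N$ of independent $[0,1]$-valued variables with bounded mean satisfies $\mathbb Ee^{p\mathcal N}\le\exp(Ce^p)$ for every $p>0$. The other claims follow. ∎

**Lemma 2.** *Let $h'$ be $h$ with one given coordinate set to zero, and let $S=\langle h',Ah'\rangle$. Then $\mathbb P(|S|>1)\le CE^{-1/2}$. If $\rho=(1+o(1))\epsilon E$, then*
$$\mathbb P(|E+S|\le\rho)=(1+o(1))\,\epsilon/E.$$

*Proof.* The first claim follows from Lemma 1 and (S7). Call $k$ big if $\sigma_k^2|W|_{kk}>E^{9/10}$. The mean number of big indices is $O(E^{-19/20})$. By Lemma 1, Gaussian moments and independence, each of the following events has probability $O(E^{-5/4})$:

- no index is big, but $\langle h',|W|h'\rangle>E/2$;
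- $h_k^2|W|_{kk}>E/2$ for some $k$ that is not big;
- $h_k^2|W|_{kk}>E^{3/2}$ for some $k$;
- some $k$ is big, and either another index is big or the $|W|$-form of the remaining coordinates exceeds $1$.

Outside these events, either of the inequalities $|E+S|\le E/4$ and $|E+A_{kk}h_k^2|\le E/4$ requires a unique big index, which in the second case is $k$. For that index, Cauchy–Schwarz gives $|S-A_{kk}h_k^2|\le3E^{3/4}$.

Up to $O(E^{-5/4})$, our probability therefore lies between those of the two unions $\bigcup_k\{|E+A_{kk}h_k^2|\le\rho\pm3E^{3/4}\}$. The events in each union are independent. By (S7), their probabilities sum to
$$(1+o(1))\,2\rho\,\alpha E^{-1-\alpha}\,\frac1N\sum_k(A_{kk})_-^\alpha=(1+o(1))\,\epsilon/E.$$
Omitting one index changes the average by at most $\eta^{-\alpha}/N$. ∎

The next lemma controls $Y$ on much finer scales. Put $\theta=1/\ln E$.

**Lemma 3.** *Let $M$ be real symmetric with $-M\le V$, where $V\ge0$ and $\operatorname{tr}\min(1,V/\theta)\le\mathcal N\le E$. Let $Y=E'+\langle g,Mg\rangle$ with $|E'-E|\le1$. Let $\Pi$ be the spectral projection of $M$ on $(-\infty,-\theta)$, let $d$ be its rank, and put $Q=-\langle\Pi g,M\Pi g\rangle$. Then $d\le\mathcal N$, the probability of $\{|Y|\le E/4,\ Q<E/3\}$ is negligible, and*
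$$\mathbb P_g(|Y|\le y)\le C\sqrt{\mathcal N}\,y/E+\text{negligible}\qquad(0<y\le E/4).\tag{S8}$$

*Proof.* By min–max, the negative eigenvalues $-m_l$ of $M$ satisfy $\sum_l\min(1,m_l/\theta)\le\mathcal N$. Hence $d\le\mathcal N$.

Those with $m_l\le\theta$ contribute $-Q'$ to $Y$, where $\mathbb E_ge^{Q'/4\theta}\le e^{E/2}$. So $\mathbb P_g(Q'>E/4)$ is negligible. Since $Y\ge E'-Q-Q'$, the second claim follows.

Finally, condition on $(1-\Pi)g$ and on the direction of $\Pi g$. The conditions $|Y|\le y$ and $Q\ge E/3$ confine $\ln\|\Pi g\|^2$ to an interval of length at most $6y/E$. The logarithm of a $\chi^2_d$ variable has density at most $C\sqrt d$. ∎

We apply this at fixed $\sigma=\operatorname{diag}(\sigma_k)$, with $M=\sigma A\sigma$, $V=\sigma|W|\sigma$ and $\mathcal N=\mathcal N(|W|,\theta)$. The trace inequality holds because $\min(1,\cdot)$ is concave. By Lemma 1, $\mathcal N$ is tame and exceeds $E$ with negligible probability, even after conditioning on one $\sigma_j$. We write $\tilde B=\sigma B\sigma$.

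## II. Computation of the threshold

### A. The linear recursion

In Secs. II and III we assume $E/L\to b$. For $\operatorname{Im}w>0$ let
$$s(w)=L^{-1}\ln(|w|/\operatorname{Im}w).$$
A *test function* is a pair $\psi_\pm\ge0$ of bounded, Lipschitz, piecewise $C^1$ functions on $[0,\infty)$. We set $\psi(w)=\psi_\pm(s(w))$, according to the sign of $\operatorname{Re}w$, and
$$\nu_\psi(G)=\frac1N\sum_j(\operatorname{Im}G_{jj})^\alpha\psi(G_{jj}),\qquad f(Z)=X^\alpha|Z|^{-\mu}\psi(-1/Z).$$
Thus $f(Z)$ is the summand with $j=1$. For $0\le s\le\ell$ define
$$\Psi(t)=\frac1b\int_0^te^{-\tau(t-t')}(\psi_++\psi_-)(t')\,dt',$$
$$(T_\ell\psi)_+(s)=\frac1{2b}\int_s^\ell\Big(\psi_-+\frac\Psi2\Big)dt,\qquad (T_\ell\psi)_-(s)=(T_\ell\psi)_+(s)+\frac{\Psi(s)}2.$$
We continue $T_\ell\psi$ as a constant for $s>\ell$. We continue $\psi_\pm$ and $\Psi$ as constants to negative arguments.

**Proposition 4.** *Fix $\psi$, $K$ and $\ell\in(0,1]$. Put $\Gamma=\Gamma(W)$, $\Lambda=\max(\eta,\Gamma)$ and $s_j=s(W_{jj})$. The following hold uniformly over minors with $R(W)\le K$.*

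*(a) If $\Lambda\ge N^{-\ell}$, then $\mathbb Ef\le\nu_{T_\ell\psi}(W)+o(\Gamma^\alpha)+C(\eta/E)^\alpha$.*

*(b) If $\Lambda\le N^{-\ell}$, then $\mathbb Ef\ge N^{-1}\sum_{j:\,s_j\le\ell}B_{jj}^\alpha\,\big(T_\ell\psi(W_{jj})-o(1)\big)_+$.*

*Proof.* Since $f\le C\eta^{-\alpha}$ and $\mathbb P(|h_{11}|>1)\le C/N$, the event $|h_{11}|>1$ contributes at most $C(\eta/E)^\alpha$. We fix $|h_{11}|\le1$ from now on.

*Step 1: smoothing the resonance.* Let $\tilde f=f$ for $|Y|>\epsilon E$. For $|Y|\le\epsilon E$, let $\tilde f$ be the average of $f(y+iX)$ over $|y|\le\epsilon E$. In that strip $\tilde f\le CX^\alpha/\epsilon$. If also $X\le E$, the substitution $|y|=XN^s$ gives
$$\tilde f=\frac{X^\alpha}{2\epsilon}\Big(\Psi\big(L^{-1}\ln(1/X)\big)+o(1)\Big).\tag{S9}$$
Here the values of $|y|$ outside $[EX,1]$ contribute only $O(X^\alpha\ln E)$ to the integral.

The function $\mathcal F(Y,X)=\int_{-\infty}^Y(f-\tilde f)(y+iX)\,dy$ vanishes outside the strip. It satisfies $|\mathcal F|+X|\partial_X\mathcal F|\le CEX^\alpha$.

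Fix $\sigma$ with $\mathcal N\le E$ and consider the vector field $\mathcal V=\langle\Pi g,\nabla_g\rangle$. We have
$$\mathcal VY=-2Q,\qquad \mathcal VQ=2Q,\qquad |\mathcal VX|\le2X^{1/2}\langle\Pi g,\tilde B\Pi g\rangle^{1/2}.$$
Apply the Gaussian identity $\mathbb E_g\mathcal V\phi=\mathbb E_g[(\|\Pi g\|^2-d)\phi]$ to $\phi=\mathcal F/\max(Q,E/3)$. By Lemma 3, $Q\ge E/3$ in the strip, except with negligible probability. Hence
$$|\mathbb E_g(f-\tilde f)|\le C\,\mathbb E_g[\Omega;\,|Y|\le\epsilon E]+\text{negligible},\tag{S10}$$
where
$$\Omega=X^\alpha(1+d+\|\Pi g\|^2)+X^{\alpha-1/2}\langle\Pi g,\tilde B\Pi g\rangle^{1/2}.$$

*Step 2: the dominant neighbor.* Put $x_k=\sigma_k^2B_{kk}$ and $x_0=E^{1/2}\Lambda<1$. Let $\mathcal E_0$ be the event that all $x_k\le x_0$. Let $\mathcal E_j$ be the event that $x_j$ is the largest and exceeds $x_0$.

By Lemma 1, $x_0^{-\alpha}\Omega\mathbf 1_{\mathcal E_0}$ is tame and $\mathbb P(|Y|\le\epsilon E)\le C/E$. Hölder's inequality and (S10) give
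$$\mathbb E[f;\mathcal E_0]\le Cx_0^\alpha\epsilon^{-1}E^{-0.99}\le C(\Lambda/E)^\alpha.\tag{S11}$$

Let $\mathbb P_x$ denote conditioning on $x_j=x$. Since $x_0/B_{jj}\ge\eta^2\gg a_N^2$, Eq. (S2) gives
$$\mathbb E[f;\mathcal E_j]=\frac{1+o(1)}{2\,\mathbb E|g|^\mu}\,\frac{B_{jj}^\alpha}N\int_{x_0}^\infty x^{-\alpha}\,\mathbb E_x[f;\mathcal E_j]\,\frac{dx}x.\tag{S12}$$
By $f\le C|Z|^{-\alpha}$ and (S8), we have $\mathbb E_xf\le CE^{-\alpha}$. So the range $x>1$ contributes $o(1)$ to this integral.

On $x_0\le x\le1$ we use the measure $\mathfrak m=(dx/x)\,\mathbb P_x$, whose total mass is $O(E)$. The variable $x^{-\alpha}\Omega\mathbf 1_{\mathcal E_j}$ is tame under $\mathbb P_x$, uniformly in $x$ and $j$. Hölder's inequality therefore gives, for any set $\mathcal B$,
$$\int_{\mathcal B}x^{-\alpha}\Omega\mathbf 1_{\mathcal E_j}\,d\mathfrak m\le CE^{0.01}\,\mathfrak m(\mathcal B)^{0.99}.\tag{S13}$$
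The same bound holds with integrand $1+g_j^2$.

*Step 3: removing the cross terms.* Let $h'$ be $h$ with coordinate $j$ set to zero. Let $\mathcal D$ be the union of the sets
$$\{\max_{k\ne j}x_k\ge x\},\quad\{\eta+\langle h',Bh'\rangle>\epsilon x\},\quad\{|h_j(Ah')_j|>1\},\quad\{|g_j|>\ln E\}.$$
By Lemma 1, the first two have mass $O((\Gamma/\epsilon x_0)^\alpha)=O(E^{-1/5})$. For the third, apply Lemma 1 to $V=(Ae_j)(Ae_j)^T$. By (S3), $[V]\le2B_{jj}/N\eta$, so its mass is $O((N\eta)^{-\alpha})$. The fourth has mass smaller than any inverse power of $E$.

Thus $\mathfrak m(\mathcal D)\le CE^{-1/5}$. By (S13), the set $\mathcal D$ contributes $o(1)$ to the integrals below, even with a factor $1/\epsilon$.

Outside $\mathcal D$ the event $\mathcal E_j$ holds, and
$$X^{1/2}=x^{1/2}\big(|g_j|+O(\epsilon^{1/2})\big),\qquad |Y-(E+\zeta+S)|\le3,\qquad \zeta=xg_j^2A_{jj}/B_{jj}.$$
Here $S$ is as in Lemma 2 and is independent of $(x,g_j)$.

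Write $x=N^{-t}$ and $\Lambda=N^{-\ell_0}$. Then $|dx/x|=L\,dt$, and $t$ ranges over $[0,\ell_0-o(1)]$. For $\Phi=\psi_-$ or $\Psi$, outside $\mathcal D$,
$$x^{-\alpha}X^\alpha\,\Phi\big(L^{-1}\ln(1/X)\big)=|g_j|^\mu\Phi(t)+o(1)(1+g_j^2).\tag{S14}$$
When $|g_j|^{\pm1}\le\ln E$, a condition $|\zeta|\le E^p$ with $p$ fixed means $t\ge s_j+o(1)$. Smaller values of $|g_j|$ have weight $o(1)$ in (S14).

*Step 4: the part $|Y|>\epsilon E$.* Outside $\mathcal D$, the integrand $x^{-\alpha}\tilde f$ is at most $C\ln^2E/|Y|^\mu$. The sets $\{|S|>1\}$ and $\{1\le|\zeta|\le E^2\}$ have mass $O(E^{1/2})$, so they contribute $o(1)$. The set $\{|S|\le1,\ |\zeta|>E^2\}$, on which $|Y|\ge E^2/2$, also contributes $o(1)$.

On the remainder, $Z=E(1+o(1))$ and $\operatorname{Re}G_{11}<0$. This part of $\int x^{-\alpha}\tilde f\,\mathbf 1_{\mathcal E_j}d\mathfrak m$ is therefore
$$\frac{\mathbb E|g|^\mu}b\int_{s_j\wedge\ell_0}^{\ell_0}\psi_-\,dt+o(1).\tag{S15}$$

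*Step 5: the part $|Y|\le\epsilon E$.* Outside $\mathcal D$, this set lies between the two sets $|E+\zeta+S|\le\rho$ with $\rho=\epsilon E\pm3$. Fix $g_j\ne0$. We split the measure
$$\frac1{2\epsilon}\,\mathbb P(|E+\zeta+S|\le\rho)\,\frac{dx}x$$
into three pieces.

- For $|\zeta|\le\epsilon^2E$, Lemma 2 shows that it equals $(1+o(1))\,dt/2b$.
- For $|\zeta|>\epsilon^2E$ and $|S|>1$, integrate first over $dx/x=d|\zeta|/|\zeta|$ at fixed $S$. That integral is $O(\ln E)$, so this piece has mass $O(\epsilon^{-1}E^{-1/2}\ln E)=o(1)$.
- For $|\zeta|>\epsilon^2E$ and $|S|\le1$, we need $\zeta=-E(1+O(\epsilon))$. This piece has mass at most $1+o(1)$. It sits at $x\simeq EB_{jj}/(g_j^2|A_{jj}|)$.

Suppose $|g_j|^{\pm1}\le\ln E$. Then the last piece sits at $t=s_j+o(1)$. It vanishes if $A_{jj}\ge0$ or $s_j>\ell_0+o(1)$. Its mass is $1+o(1)$ if $A_{jj}<0$ and $\Lambda\le B_{jj}/|A_{jj}|\le E^{-2}$, because the required interval of $x$ then lies inside $[x_0,1]$. The first of these inequalities follows from $s_j\le\ell_0$. If the second fails, then $\Psi(s_j)=o(1)$.

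By (S9) and (S14), the strip therefore contributes
$$\mathbb E|g|^\mu\Big(\frac1{2b}\int_{s_j\wedge\ell_0}^{\ell_0}\Psi\,dt+\vartheta_j\Psi(s_j)\Big)+o(1),\tag{S16}$$
with $0\le\vartheta_j\le1$. Here $\vartheta_j=0$ if $A_{jj}\ge0$ or $s_j>\ell_0+o(1)$, and $\vartheta_j=1$ if $A_{jj}<0$ and $s_j\le\ell_0$.

The three pieces have bounded mass, uniformly in $g_j$. Hence $\mathfrak m(|Y|\le\epsilon E)\le C\epsilon$. By (S10) and (S13), replacing $\tilde f$ by $f$ costs $o(1)$.

Inserting (S15) and (S16) into (S12), we obtain, uniformly in $j$,
$$\mathbb E[f;\mathcal E_j]=\frac{B_{jj}^\alpha}N\Big[\frac1{2b}\int_{s_j\wedge\ell_0}^{\ell_0}\Big(\psi_-+\frac\Psi2\Big)dt+\frac{\vartheta_j}2\Psi(s_j)+o(1)\Big].$$
If $\ell_0\le\ell$, summing over $j$ and adding (S11) gives (a). If $\ell_0\ge\ell$, the nonnegativity of each term gives (b). ∎

### B. The equation for the scaling function

**Lemma 5.** *(a) If $\ell<\gamma(b)$, there are $\kappa<1$ and a test function $\psi\ge c>0$ with $T_\ell\psi\le\kappa\psi$.*

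*(b) If $\ell>\gamma(b)$, there are $\kappa>1$ and a test function supported in $[0,\ell)$, with $\psi_\pm(0)>0$, such that $T_\ell\psi\ge\max(\kappa\psi,c)$ on its support.*

*Proof.* For $\kappa$ near $1$, put $\psi_+=\chi/\kappa$ and $\psi_-=(\chi+\Psi/2)/\kappa$. Solve the linear system
$$-b\chi'=\tfrac12(\psi_-+\Psi/2),\qquad b\Psi'=\psi_++\psi_--\tau b\,\Psi,\qquad\chi(0)=1,\quad\Psi(0)=0.$$
Then $T_\ell\psi=\kappa\psi-\chi(\ell)$ on $[0,\ell]$. We have $\Psi>0$ for $s>0$, up to and including the first zero of $\chi$. That zero is therefore simple.

For $\kappa=1$, the ratio $q=\Psi/2\chi$ satisfies
$$bq'=1+(1-\tau b)q+q^2,\qquad q(0)=0.$$
So the first zero of $\chi$ is the blow-up time of $q$, which is $\gamma(b)$.

For (a), take $\kappa<1$ so close to $1$ that $\chi>0$ on $[0,\ell]$. Continue $\psi$ as a constant beyond $\ell$.

For (b), take $\kappa>1$ so close to $1$ that $\chi$ has its first zero at some $\ell'<\ell$. Beyond $\ell'$, set $\psi_+=0$ and let $\psi_-$ decrease linearly to zero at a point $\ell''\in(\ell',\ell)$. On $[0,\ell']$ we have $T_\ell\psi\ge T_{\ell'}\psi=\kappa\psi$. On $[\ell',\ell'']$,
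$$(T_\ell\psi)_-\ge\Psi/2\ge\kappa e^{-|\tau|(\ell''-\ell')}\psi_-(\ell').$$
This suffices, with a smaller $\kappa>1$, if $\ell''$ is close to $\ell'$. Finally, $T_\ell\psi\ge(4b)^{-1}\int_{\ell''}^\ell\Psi>0$ on $[0,\ell'']$. ∎

## III. The resolvent on both sides of the threshold

### A. The stable regime

**Proposition 6.** *Fix $K$ and $\ell\in(0,1]$ with $\ell<\gamma(b)$. If $\eta\ge N^{-\ell}$ satisfies (S1), then for matrices of size $n\in[N-2,N]$,*
$$\mathbb E[\Gamma(G)^\alpha;\,R(G)\le K]\le C(\eta/E)^\alpha.$$

*Proof.* Take $\psi$ from Lemma 5(a), so that $\nu_\psi\asymp\Gamma^\alpha$. For matrices of size $n-k$, put $m_k=\mathbb E[\nu_\psi;\,R\le K+4kE^{-9/8}]$. Exchangeability, (S6) and Proposition 4(a) give, for $k=O(L)$,
$$m_k\le\kappa'm_{k+1}+C(\eta/E)^\alpha,$$
with $\kappa'<1$ fixed. Since $m_k\le CN$, iterating a large multiple of $L$ times proves the claim. ∎

### B. The unstable regime

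**Proposition 7.** *Fix $K$, $\ell>\gamma(b)$ and $\delta>0$ with $\ell+2\delta\le1$. For $\eta=N^{-1+\delta}$, the following event has negligible probability:*
$$R(G)\le K,\qquad N^{-1}\operatorname{Im}\operatorname{tr}G\ge2E^{-4},\qquad\max_j\operatorname{Im}G_{jj}>N^{\ell+2\delta}.$$

*Proof.* Put $\Theta=N^{\ell+\delta}$. Split $N^{-1}\operatorname{Im}\operatorname{tr}G=J_++J_-$, where
$$J_+=\frac1N\sum_j(\operatorname{Im}G_{jj}-\Theta)_+,\qquad J_-=\frac1N\sum_j\min(\operatorname{Im}G_{jj},\Theta).$$
By (S4), removing a site changes $J_\pm$ by at most $N^{-\delta}$. Steps 1–3 show that $J_+$ is small, and Step 4 uses the resulting lower bound on $J_-$.

*Step 1: a large $\Gamma$ suppresses sharp resonances.* Fix a minor with $R(W)\le C$ and $\Gamma=\Gamma(W)\ge cN^{-\ell}$. We claim that
$$\mathbb E(\operatorname{Im}G_{11}-\Theta)_+\le CN^{-\delta/2}.\tag{S17}$$
The event $|h_{11}|>1$ contributes at most $C/N\eta$, so fix $|h_{11}|\le1$.

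For $\eta\le y\le1$, bound $\mathbf 1\{X\le y\}$ by $\exp(1-\langle g,\tilde Bg\rangle/y)$. This weight changes the covariance of $g$ to $\mathcal C=(1+2\tilde B/y)^{-1}\le1$, and produces a factor
$$(\det\mathcal C)^{1/2}\le y^{1/2}(y+\max_kx_k)^{-1/2}.$$
The eigenvalues of $\mathcal C^{1/2}V\mathcal C^{1/2}$ are at most those of $V$. So Lemma 3 applies to $\mathcal C^{1/2}M\mathcal C^{1/2}$, and
$$\mathbb P(|Z|\le y)\le Cy^{3/2}\,\mathbb E(y+\max_kx_k)^{-1/2}+\text{negligible}.$$
By (S2), $\mathbb P(\max_kx_k\le r)\le\exp(-c(\Gamma/r)^\alpha)$ for $r\ge\eta$. The last expectation is thus at most $C\Gamma^{-1/2}$. Integrating $\mathbb P(|Z|\le1/r)$ over $\Theta\le r\le1/\eta$ gives $C(\Theta\Gamma)^{-1/2}$ plus a negligible term. This proves (S17).

*Step 2: few sites can destroy a large $\Gamma$.* Call $i$ exceptional if $\Gamma(G^{(i)})<\Gamma(G)/100$. We claim the deterministic bound
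$$\sum_{i\ \mathrm{exceptional}}\operatorname{Im}G_{ii}\le\frac4{3\eta}.\tag{S18}$$
Let $\Delta(k,i)$ be the sine of the angle between the complex lines spanned by $Ge_k$ and $Ge_i$. It is the norm distance between the corresponding projections, so it obeys the triangle inequality. By (S3),
$$\operatorname{Im}G^{(i)}_{kk}\ge\Delta(k,i)^2\operatorname{Im}G_{kk}.$$
Give $k$ a probability proportional to $(\operatorname{Im}G_{kk})^\alpha$. If $i$ is exceptional, the event $\Delta(k,i)\ge1/4$ has probability at most $(16/100)^\alpha<1/2$. Any two exceptional sites are therefore at distance at most $1/2$.

Let $w$ be the unit vector along $Ge_{i_0}$, for one exceptional $i_0$. Then $\|Ge_i\|^2\le\frac43|\langle w,Ge_i\rangle|^2$ for every exceptional $i$. Summing and using $\|G^*w\|\le1/\eta$ proves (S18).

Now let $p_n(K,c,c')$ be the probability, at size $n$, that
$$R\le K,\qquad J_+\ge cE^{-4},\qquad\Gamma\ge c'N^{-\ell}.$$
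On this event, (S18) shows that the nonexceptional sites contribute at least $cE^{-4}/2$ to $J_+$. Exchangeability and (S17) give
$$p_n(K,c,c')\le CE^4N^{-\delta/2}\,p_{n-1}(K+1,c/2,c'/100).$$
This can be iterated any fixed number of times. So $p_n$ is negligible, uniformly for $n=N+O(L)$.

*Step 3: the instability.* At size $N+k$ define
$$\mathcal A_k=\{R\le K+4kE^{-9/8},\ J_+\ge E^{-4}-kN^{-\delta}\},\qquad m_k=\mathbb E[\nu_\psi;\mathcal A_k],$$
with $\psi$ from Lemma 5(b). If a minor belongs to $\mathcal A_k$, the full matrix belongs to $\mathcal A_{k+1}$.

For $k=O(L)$, Step 2 shows that $\max(\eta,\Gamma)\le N^{-\ell}$ on $\mathcal A_k$, outside a set of negligible probability. Exchangeability and Proposition 4(b) then give
$$m_{k+1}\ge\kappa'm_k-\text{negligible},$$
with $\kappa'>1$ fixed.

To start the growth, take a minor in $\mathcal A_0$. With probability at least $1/2$ we have $\langle h,|W|h\rangle\le1$. Integrating over $h_{11}$, we then have $|Y|\le\eta$ with probability at least $c\eta/NE^2$. On this event $f\ge c$. Hence $m_1\ge N^{-3}\mathbb P(\mathcal A_0)$.

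On the other hand, $m_k\le CN$. Taking $k$ to be an arbitrarily large multiple of $L$ shows that $\mathbb P(\mathcal A_0)$ is negligible.

*Step 4: the maximum.* We may now assume $J_-\ge E^{-4}$, so that every minor has $J_-\ge E^{-4}/2$. Fix such a minor and put $y=N^{-\ell-2\delta}$. Since $\operatorname{Im}G_{11}\le1/X$, a union bound reduces the proposition to showing that $\mathbb P(X\le y)$ is negligible.

By (S2), the characteristic function of an entry is positive and decreasing in $|t|$. It is at most $\exp(-c|t|^\mu/N)$ for $|t|\le N$. We linearize the quadratic form as in Ref. [3], using a centered Gaussian vector $\xi$ of covariance $B$. Since $\Theta/y\le N^2$,
$$\mathbb Ee^{-\langle h,Bh\rangle/2y}=\mathbb Ee^{i\langle h,\xi\rangle/\sqrt y}\le\mathbb E\exp(-c\,y^{-\alpha}\Theta^{\alpha-1}U^2),\qquad U^2=\frac1N\sum_k\min(\xi_k^2,\Theta).$$
We have $\mathbb EU^2\ge cE^{-4}$, and $U$ is an $(N\eta)^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $U^2\ge cE^{-4}$, except with negligible probability. Since $y^{-\alpha}\Theta^{\alpha-1}\ge cN^{\delta/2}$, the Laplace transform is negligible. So is $\mathbb P(X\le y)$. ∎

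These proofs also apply along subsequences. By compactness, Propositions 6 and 7 hold uniformly for $E/L$ in any compact set on which $\gamma>\ell$, respectively $\gamma<\ell$.

## IV. Eigenvectors and level statistics

### A. Typical energies and typical eigenvalues

Call a random energy in $[b_1L/2,2b_2L]$ *generic* if it is independent of the matrix and has density at most $C/L$. We write $O_P$ for boundedness in probability.

**Lemma 8.** *The following hold for matrices of size $N+O(1)$.*

*(a) For deterministic $E\asymp L$, $\mathbb E\,\big|\#\{\lambda_k>E\}-N/2E\big|=o(N/L)$.*

*(b) At a generic energy $E$, with $\eta$ as in (S1),*
$$\operatorname{dist}(E,\operatorname{spec}H)^{-1}=O_P(N/L^2),\qquad N^{-1}\operatorname{tr}|G(E)|=O_P(1/L),\qquad R(G(E+i\eta))=O_P(1).$$

*Proof.* (a) Split $H=H_1+H_2+H_3$. The matrix $H_1$ contains the entries of modulus at most $E^{2/3}$. The matrix $H_2$ contains the larger off-diagonal entries that are the only large ones in their row and column. The rest form $H_3$.

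We have $\mathbb E\operatorname{tr}H_1^2\le CNE^{2/3}$. So, on average, $H_1$ has $o(N/E)$ eigenvalues of modulus above $E^{9/10}$. Also $\mathbb E\operatorname{rank}H_3\le CNE^{-4/3}$.

The nonzero eigenvalues of $H_2$ are plus and minus its entries. The number of pairs $i<j$ with $|h_{ij}|>E\pm E^{9/10}$ is binomial with mean $(1+o(1))N/2E$, and on average $O(NE^{-4/3})$ of them belong to $H_3$. Weyl's inequalities give (a).

(b) By (a), the mean number of eigenvalues above $b_1L/4$ is $O(N/L)$. A union bound gives the first estimate.

Each such eigenvalue contributes $O(1)$ to the average over $E$ of $\sum_k|\lambda_k-E|^{-1}\mathbf 1\{|\lambda_k-E|\ge1/N\}$. Each of the others contributes $O(1/L)$. This gives the second estimate, and it bounds the first term of $R$.

When that term is at most $K$, it is at most $K+1$ for every minor. On this event, Lemma 1 and (S5) bound the mean of $\min(1,|1+EG_{11}|)$ by $CE^{-1/2}$. This controls the second term of $R$. ∎

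To sample eigenvalues, define a probability on pairs $(H,k)$ by
$$\mathbb Q[\Phi]=\frac{N\,\mathbb E\sum_{\lambda_k\in I}u_k(1)^2\,\Phi(H,k)}{\mathbb E\,\#\{\lambda_k\in I\}},$$
and write $\lambda=\lambda_k$ and $u=u_k$. If $\Phi$ is invariant under relabeling the sites, the factor $Nu_k(1)^2$ can be dropped. By Lemma 8(a), an invariant property with $\mathbb Q$-probability $1-o(1)$ therefore holds for almost all $\lambda_k\in I$.

Under $\mathbb Q$, let $j$ be the position of the off-diagonal entry of largest modulus in the first row. Let $\omega$ consist of $\lambda$, $j$, and all entries except $h_{1j}=h_{j1}$. Under a second law $\mathbb P'$, we take $H$, $\lambda$ and $j$ independent, with $j$ uniform on $\{2,\dots,N\}$ and $\lambda$ of density proportional to $\lambda^{-2}$ on $I$.

**Lemma 9.** *The laws of $\omega$ under $\mathbb Q$ and $\mathbb P'$ are at total variation distance $o(1)$. Under $\mathbb Q$, $|h_{1j}|/\lambda\to1$ in probability.*

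*Proof.* Let $W=W(\lambda)$, and let $h'$ be $h$ with coordinate $j$ set to zero. Let $\mathcal G$ be the set of $\omega$ for which $\max_k|h'_k|\le\lambda/2$ and
$$|1+\lambda W_{jj}|+|(Wh')_j|+|\langle h',Wh'\rangle|+|h_{11}|\le L^{-1/2}.$$
Under $\mathbb P'$, Lemmas 1 and 8 show that $|W|_{jj}$ and $\langle h',|W|h'\rangle$ are $O_P(1/L)$. By Cauchy–Schwarz, so is $(Wh')_j$. Applying (S5) to site $j$ of the minor gives $W_{jj}=-1/(\lambda+O_P(1/L))$. Thus $\mathbb P'(\mathcal G)\to1$.

At a real energy, $Z$ is a quadratic polynomial in $t=h_{1j}$. On $\mathcal G$ it has two roots $t=\pm\lambda(1+o(1))$, at which $|\partial_tZ|=2+o(1)$. At either root, $h_{1j}$ is the largest entry of the row.

Almost surely, the eigenvalues of $H$ are the zeros of $Z$, and at such a zero $\partial_\lambda Z=1+\|Wh\|^2=u(1)^{-2}$. Along the curves $Z(\lambda,t)=0$ we therefore have
$$u(1)^2\,|dt|=|d\lambda|/|\partial_tZ|.$$
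Change variables from $t$ to $\lambda$, and sum over $j$ and over the two roots. Using $P(\lambda)=(1+o(1))/2N\lambda^2$ and Lemma 8(a), we obtain
$$\mathbb Q[\Phi(\omega);\mathcal G]=(1+o(1))\,\mathbb E'[\Phi(\omega);\mathcal G],$$
uniformly in $\Phi\ge0$. Taking $\Phi=1$ shows that $\mathbb Q(\mathcal G)\to1$. Both claims follow. ∎

### B. The fractal phase

We prove part (i). Since $\gamma$ is continuous, we may subdivide $I$ and assume that $\gamma$ varies as little as we wish on a neighborhood of $[b_1,b_2]$.

Under $\mathbb Q$, let $E$ be uniform on $[\lambda-\eta,\lambda+\eta]$ and put $G=G(E+i\eta)$. By Lemmas 8 and 9 and (S6), $R(G)=O_P(1)$. We also have
$$\sum_{|\lambda_k-E|\le\eta}u_k(i)^2\le2\eta\operatorname{Im}G_{ii}.\tag{S19}$$
Consequently, every event $\mathcal B$ depending on $(E,H)$ satisfies
$$\mathbb Q(\mathcal B)\le CL^2\sup_E\mathbb E[\operatorname{Im}G_{11};\mathcal B],\tag{S20}$$
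where the supremum is over energies within $\eta$ of $I$.

*The largest component.* Take $\ell<1$ slightly above the values of $\gamma$, a small $\delta'>0$, and $\eta=N^{-1+\delta'}$. By (S20) and exchangeability, the event $N^{-1}\operatorname{Im}\operatorname{tr}G<2E^{-4}$ has $\mathbb Q$-probability $O(L^{-2})$. The event of Proposition 7 remains negligible under $\mathbb Q$. Letting $N\to\infty$ and then $K\to\infty$, Eq. (S19) gives
$$\max_iu(i)^2\le2N^{-1+\ell+3\delta'}$$
with $\mathbb Q$-probability $1-o(1)$.

*The support.* Take $\ell>0$ slightly below the values of $\gamma$, and $\eta=N^{-\ell}$. Let $\mathcal J=\{i:\operatorname{Im}G_{ii}>N^{\ell-\delta'}\}$. On $\{R\le K\}$ this set has at most $KN^{1-\ell+\delta'}$ elements. By Proposition 6,
$$\mathbb E[\operatorname{Im}G_{11};\,1\notin\mathcal J,\ R\le K]\le CN^{(\ell-\delta')(1-\alpha)}\eta^\alpha\le CN^{-\delta'/2}.$$
Hence $\mathbb Q(1\notin\mathcal J)\to0$, by (S20). By exchangeability, this probability equals $\mathbb Q[\sum_{i\notin\mathcal J}u(i)^2]$. So $\mathcal J$ carries weight $1-o(1)$ with probability $1-o(1)$. This completes the proof of part (i). ∎

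### C. The localized phase

We prove part (ii). Let $E$ be a generic energy with $E/L$ above $b^\star$ and bounded away from it. Apply Proposition 6 with $\ell=1$ and $\eta=E^{9/4}/N$. Together with Lemmas 1 and 8, it gives $\langle h,Bh\rangle=O_P(\eta/E)$. By the spectral theorem,
$$\|W(E)h\|^2\le\Big(1+\frac{\eta^2}{\operatorname{dist}(E,\operatorname{spec}H^{(1)})^2}\Big)\frac{\langle h,Bh\rangle}\eta=O_P(E^{-1/2}).$$

The same estimate holds for $h'$. It also holds for row $j$ of $H^{(1)}$, with the resolvent of the second minor, and this says that $W(E)e_j=W_{jj}(E)(e_j+o_P(1))$. As before, $W_{jj}(E)=-(1+o_P(1))/E$.

Take $E=\lambda'$, where $v(\lambda')=v(\lambda)+y$ and $y$ is fixed. This energy is generic under $\mathbb P'$. The statements about $h'$ and $e_j$ depend only on $\omega$, so Lemma 9 transfers them to $\mathbb Q$. Thus, under $\mathbb Q$,
$$W(\lambda')h=-\operatorname{sgn}(h_{1j})\,e_j+o_P(1).\tag{S21}$$
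Since $u$ is proportional to $e_1-W(\lambda)h$, the case $y=0$ proves localization on two sites.

For the level statistics we follow the idea of Mecke's characterization of the Poisson process [13]. Let $\phi\ge0$ be $C^1$ with compact support. Put $\Xi_w=\sum_{\lambda_k>0}\phi(v(\lambda_k)-w)$, and define $\Xi^{(1)}_w$ in the same way for the minor. At a real energy, $H$ has one more eigenvalue below it than $H^{(1)}$ if $Z>0$, and equally many if $Z<0$. Hence
$$\Xi_w-\Xi_w^{(1)}=\int\phi'(y)\,\mathbf 1\{Z(v^{-1}(w+y))<0\}\,dy.\tag{S22}$$

Under $\mathbb P'$, the point $v_0=v(\lambda)$ is uniform on $v(I)$. At a generic energy, $Z>0$ with probability $1-o(1)$. Therefore $\Xi_{v_0}-\Xi_{v_0}^{(1)}\to0$ in probability.

Under $\mathbb Q$ we have $Z(\lambda)=0$. The resolvent identity and (S21) give
$$Z(\lambda')=(\lambda'-\lambda)\big(1+\langle W(\lambda)h,W(\lambda')h\rangle\big)=(\lambda'-\lambda)(2+o_P(1)).$$
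So for $w=v(\lambda)-x$ with $x$ fixed, (S22) tends in probability to $\phi(x)$. By Lemma 9, the law of $(w,H^{(1)})$ under $\mathbb Q$ is at total variation distance $o(1)$ from that of $(v_0,H^{(1)})$ under $\mathbb P'$.

Finally, set $\mathcal L(t)=\mathbb E'e^{-t\Xi_{v_0}}$. By Lemma 8(a), the mean number of eigenvalues in $I$ is asymptotic to the length of $v(I)$. Those at bounded unfolded distance from the endpoints form a vanishing fraction of it. Hence, uniformly for $0\le t\le1$,
$$-\mathcal L'(t)=\int\phi(x)\,\mathbb Q\big[e^{-t\Xi_{v(\lambda)-x}}\big]\,dx+o(1)=\mathcal L(t)\int\phi\,e^{-t\phi}\,dx+o(1).$$
Since $\mathcal L(0)=1$, we get $\mathcal L(1)\to\exp[-\int(1-e^{-\phi})\,dx]$. This is the Laplace functional of the Poisson process of unit intensity, which completes the proof of the theorem. ∎
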